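# Consistent Gaussian deconvolution singles out entropic optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the theorem of Rigollet and Weed that projection in the entropic optimal transport distance is maximum-likelihood deconvolution. Fix a continuous, coercive, translation-invariant cost that is integrable against the noise, and regularize by a divergence from the product measure whose generator is finite, continuous and convex. Under Gaussian noise, the resulting projection is inconsistent for some finitely supported distribution unless the divergence is relative entropy, the cost is quadratic, and their ratio matches the noise variance. For costs in the same class, quadratic regularization is inconsistent under every noise law that is not concentrated on the minimizers of the cost.

## 1. Introduction

Optimal transport problems are often solved after adding a convex penalty. The usual penalty is entropy [Cut13], but quadratic and other power penalties are also in use, partly because they produce sparse couplings [MNPN17, BSR18, LMM21]. Rigollet and Weed [RW18] found a statistical argument for entropy. If data are corrupted by additive noise with density $f$, then projecting the empirical measure onto a class closed under domination, in the entropic distance with cost $-\log f$, yields the maximum-likelihood estimator. Mena, Nejatbakhsh, Varol and Niles-Weed [MNVN20] showed that the closure condition is unnecessary in the population limit; see also [VL25, Men26].

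These results do not say whether entropy is needed, and there are reasons to suspect that it is not. Mordant [Mor23] relates quadratically regularized self-transport to an approximate Gaussian mixture likelihood, with a parameter that depends on the mixture weights. Nicaise, Bermudez and Perlaza [NBP26] show that a change of divergence can be absorbed into the cost, although the new cost depends on the marginals. The negative results known to us concern hard clustering, where there is no penalty [BW78]. Characterizations of relative entropy such as [Csi91, BLG26] concern reconstruction from moment constraints and do not involve a freely chosen cost.

In this note, we show that entropy is needed. We consider coercive, translation-invariant costs and divergences with finite generators, under the continuity and integrability conditions given below. For Gaussian noise, every pair other than that of [RW18] gives an inconsistent estimator for some finitely supported distribution, however the constraint on the model marginal is relaxed. We then treat general noise, and show that the bias of power regularizers with quadratic cost can be arbitrarily large. Finally, we examine the Wasserstein–Fisher–Rao distance discussed at the end of [RW18].

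Throughout, the cost and the regularizer do not depend on the sample. The distribution that defeats them may depend on both.

## 2. Regularized optimal transport

A *cost* is a continuous function $c:\mathbb R^d\to[0,\infty)$ with $c(z)\to\infty$ as $\|z\|\to\infty$. A *regularizer* is a continuous convex function $\phi:[0,\infty)\to\mathbb R$. Examples are $0$, $r\log r$, $r^\beta$ for $\beta>1$, $(\sqrt r-1)^2$ and $|r-1|$. Generators that take the value $+\infty$, such as $-\log r$, are not covered.

Let $\mathcal F$ be the set of finitely supported probability measures on $\mathbb R^d$. Fix $P=\sum_jp_j\delta_{x_j}\in\mathcal F$ with all $p_j>0$, and a probability measure $\nu$. A joint law with second marginal $\nu$ and first marginal dominated by $P$ has the form $\gamma=\sum_j\delta_{x_j}\otimes(\omega_j\nu)$, where the *assignment* $\omega(y)$ lies in the probability simplex. Its transport cost plus its $\phi$-divergence from $P\otimes\nu$ equals
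$$
J_\phi(\omega;P,\nu)=\int\sum_j\Big[\omega_j(y)\,c(y-x_j)+p_j\,\phi\Big(\frac{\omega_j(y)}{p_j}\Big)\Big]d\nu(y).
$$
The assignment is *balanced* if $\int\omega_j\,d\nu=p_j$ for all $j$, that is, if $\gamma$ couples $P$ and $\nu$.

**Definition 1.** Let $W_\phi(P,\nu)$ be the infimum of $J_\phi$ over balanced assignments, and $W^{\rm rel}_\phi(P,\nu)$ its infimum over all assignments. A *transport loss* for $(c,\phi)$ is any function $T$ with
$$W_\phi^{\rm rel}\le T\le W_\phi .$$

This covers the usual regularized distance and every relaxation of its first marginal constraint by a nonnegative penalty that vanishes when the constraint holds. For $c(z)=\|z\|^2/2$ and $\phi(r)=\sigma^2r\log r$, the two extremes are the entropic and relaxed entropic distances of [RW18].

The relaxed problem can be solved separately at each $y$:
$$
W^{\rm rel}_\phi(P,\nu)=\int\ell_P\,d\nu,\qquad \ell_P(y)=\min_{\omega}\sum_j\big[\omega_jc(y-x_j)+p_j\phi(\omega_j/p_j)\big]\ \ge\ \phi(1).\tag{1}
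$$
Adding an affine function to $\phi$, or a constant to $c$, changes $J_\phi$ by a constant. We therefore assume $\phi(0)=0$ in all proofs. We write $\phi'$ for the right derivative, and set
$$
\phi_m(r)=\frac{\phi(mr)}m,\qquad \psi(a)=\sup_{r\ge0}\,\{ra-\phi(r)\}.
$$

## 3. Deconvolution

We observe $Y_i=X_i+Z_i$ for $i=1,\dots,n$. Here $X_i\sim P^*$, the $Z_i$ are copies of a variable $Z$ with known law $N$, and all these variables are independent. Write $U_n=\frac1n\sum_i\delta_{Y_i}$, let $N_x$ be the law of $x+Z$, and put $\nu_P=P\star N$. We use two conditions:

- **(A1)** $\mathbb E\sup_{\|x\|\le\rho}c(Z+x)<\infty$ for every $\rho>0$.
- **(A2)** $\mathbb P(c(Z)>\min c)>0$.

For Gaussian noise, (A2) is automatic and (A1) holds for every cost of at most exponential growth.

A class $\mathcal P$ is *closed under domination* if $Q\ll P\in\mathcal P$ implies $Q\in\mathcal P$. We recall the argument of [RW18], which we will use again. For $\phi(r)=r\log r$, the Gibbs variational principle gives $\ell_Q(y)=-\log\int e^{-c(y-x)}dQ(x)$. The optimal assignment is balanced for its own first marginal $Q'\ll Q$, so
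$$
W_\phi(Q',\nu)\le W^{\rm rel}_\phi(Q,\nu)-D(Q'\|Q),\tag{2}
$$
where $D$ is relative entropy. Hence $W_\phi$, $W_\phi^{\rm rel}$ and every loss between them have the same infimum and the same minimizers over a class closed under domination. If $N$ has density proportional to $e^{-c}$ and $\nu=U_n$, these minimizers are the maximum-likelihood estimators.

Our counterexamples use very small classes. For a finite set $S$, let $\mathcal P(S)$ be the set of probability measures on $S$.

**Definition 2.** A loss $T$ is *biased* if there are finite sets $S,S'$, a distribution $P^*$ with support $S$, and $\delta>0$ such that, for $\mathcal P=\mathcal P(S)\cup\mathcal P(S')$, almost surely for all large $n$,
$$
\inf_{P\in\mathcal P:\ \|P-P^*\|_{\rm TV}\le\delta}T(P,U_n)\ \ge\ \inf_{P\in\mathcal P}T(P,U_n)+\delta .
$$

Even approximate minimizers of a biased loss stay away from $P^*$. The class $\mathcal P$ is closed under domination, compact and identifiable. If $N$ has density proportional to $e^{-c/\varepsilon}$ and (A1) holds, the maximum-likelihood estimator over $\mathcal P$ is therefore strongly consistent by Wald's theorem [Wal49].

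## 4. Consistent Gaussian deconvolution singles out entropic optimal transport

**Theorem 1.** *Let $Z\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma>0$. Let $c$ be a cost satisfying (A1), $\phi$ a regularizer, and $T$ a transport loss for $(c,\phi)$. Then $T$ is biased unless, for some $\varepsilon>0$,*
$$
\phi(r)=\varepsilon\,r\log r+\text{affine},\qquad c(z)=\varepsilon\,\frac{\|z\|^2}{2\sigma^2}+\text{constant}.\tag{3}
$$
*If (3) holds, then $T$ is not biased, and its minimizers over any class $\mathcal P\subset\mathcal F$ closed under domination are the maximum-likelihood estimators.*

Thus, within this family, every consistent loss computes the maximum-likelihood estimator exactly, at every sample size.

The proof uses two perturbations of $P^*$. Moving a fraction $1-1/m$ of the mass far away replaces $\phi$ by $\phi_m$ for the mass that remains, so all the $\phi_m$ must be consistent with the same cost. Adding an atom of vanishing weight, as in Lindsay's gradient criterion for mixtures [Lin83], then gives one equation for each $m$. Together these equations say that $\psi$ is harmonic for a random walk, at least on a half-line. We can then use the following classical result.

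**Deny's theorem** [Den60]. *Let $\mu$ be a probability measure on $\mathbb R$ whose support generates a dense subgroup. Every continuous $g\ge0$ with $g(a)=\int g(a+t)\,d\mu(t)$ for all $a$ is a nonnegative mixture of those exponentials $e^{\theta a}$ for which $\int e^{\theta t}d\mu(t)=1$.*

*Proof of Theorem 1.* The last assertion was explained in Section 3. Suppose that $T$ is not biased. For later use, we argue with a general noise law satisfying (A1) and (A2), and indicate where more is needed. Put
$$H_x=c(Z)-c(Z-x).$$

**Step 1: reduction to the population.** Call $\phi$ *faithful* if
$$
W^{\rm rel}_\phi(P,\nu_P)\le W_\phi(Q,\nu_P)\qquad\text{for all }P,Q\in\mathcal F.\tag{4}
$$
We claim that $\phi$ is faithful. Otherwise there are $P^*$, $Q$ and an assignment $\omega$, balanced for $(Q,\nu)$ with $\nu=\nu_{P^*}$, such that $J_\phi(\omega;Q,\nu)<\int\ell_{P^*}d\nu$. By (A1) and dominated convergence, this inequality survives a small translation of $Q$. We may therefore assume that the supports $S$ of $P^*$ and $S'$ of $Q$ are disjoint. Denote the gap by $3\eta$.

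Let $Q_n\in\mathcal P(S')$ have weights $\int\omega_j\,dU_n$. The map $(p,\omega)\mapsto p\phi(\omega/p)$ is uniformly continuous on $[p_0,1]\times[0,1]$ for each $p_0>0$. The strong law of large numbers therefore gives
$$T(Q_n,U_n)\le J_\phi(\omega;Q_n,U_n)\to J_\phi(\omega;Q,\nu).$$
For small $\delta\le\eta$, every $P\in\mathcal P(S)\cup\mathcal P(S')$ within $\delta$ of $P^*$ has support $S$ and satisfies $\sup_y|\ell_P-\ell_{P^*}|\le\eta$. For all such $P$,
$$T(P,U_n)\ge\int\ell_{P^*}dU_n-\eta\to\int\ell_{P^*}d\nu-\eta .$$
So $T$ is biased, a contradiction.

Faithfulness is unaffected by adding a linear function to $\phi$. It is also preserved under locally uniform limits, because each instance of (4) involves $\phi$ only on a bounded interval.

**Step 2: a rescaling limit of $\phi$ is entropic.** By Lemma 1, $\phi_m$ is faithful for all $m\ge1$. Let $\chi_m(r)=\phi_m(r)-\phi'(m)r$. By Lemma 2,
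$$|\chi_m'(r)|\le K(1+|\log r|)\quad\text{for }r\ge 1/m,\qquad \sup_{[0,1/m]}|\chi_m|=O\Big(\frac{\log m}m\Big).$$
By the Arzelà–Ascoli theorem, $\chi_m$ converges locally uniformly on $[0,\infty)$, along some sequence $m\to\infty$, to a regularizer $\bar\phi$ with $\bar\phi(0)=0$.

For fixed $s>0$, the function $\chi_m(s\,\cdot)/s$ differs from $\phi_{ms}$ by a linear function, so it is faithful once $ms\ge1$. Hence $\bar\phi_s$ is faithful for every $s>0$. By Lemma 3(ii), the conjugate $\bar\psi$ of $\bar\phi$ satisfies
$$
\bar\psi(a)=\mathbb E\,\bar\psi(a+H_x)\qquad\text{for all }a\in\mathbb R,\ x\in\mathbb R^d.\tag{5}
$$

Average (5) over a standard Gaussian $x$ independent of $Z$, and let $\mu$ be the resulting law of $H_x$. Its support contains a half-line, so Deny's theorem applies. By strict convexity, $\int e^{\theta t}d\mu(t)=1$ has at most one root besides $\theta=0$. Since $\bar\psi$ is nonconstant, nondecreasing and vanishes at $-\infty$, it is a positive multiple of $e^{a/\varepsilon}$ for some $\varepsilon>0$. Thus $\bar\phi(r)$ is $\varepsilon r\log r$ plus a linear function.

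Divide $c$ and $\phi$ by $\varepsilon$. Then $r\log r$ is faithful, and (5) reads
$$
\mathbb E\,e^{H_x}=1\qquad\text{for all }x.\tag{6}
$$

**Step 3: the cost.** By Lemma 4, $N$ has a density proportional to $e^{-c}$. For Gaussian noise, this gives the second half of (3). In particular, the following condition holds, and it is all that Step 4 requires.

- **(A3)** For every $\rho>0$, the variable $\sup_{0<\|x\|\le\rho}|c(Z)-c(Z-x)|/\|x\|$ has finite exponential moments of all orders.

**Step 4: the regularizer.** By Lemma 3(iii), there is $a_1$ such that
$$\psi(a)=\mathbb E\,\psi(a+H_x)\qquad\text{for } a\ge a_1,\ \|x\|\le1.$$
Let $g(a)=\int\psi(a+t)\zeta(t)\,dt$, where $\zeta$ is a smooth probability density supported in $[0,1]$. Then $g$ satisfies the same equation, and $|g'''(a)|\le Ce^{C|a|}$ by Lemma 3(i). Fix $a\ge a_1$. Taylor's formula, (A3) and (6) give, as $x\to0$,
$$
g'(a)\,\mathbb EH_x+\tfrac12g''(a)\,\mathbb EH_x^2=O(\|x\|^3),\qquad \mathbb EH_x+\tfrac12\mathbb EH_x^2=O(\|x\|^3).
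$$
Hence $(g''(a)-g'(a))\,\mathbb EH_x^2=O(\|x\|^3)$.

To bound $\mathbb EH_x^2$ from below, take $x=se_1$ and $\xi(z)=\arctan z_1$. Since $e^{H_x}$ is the likelihood ratio of $N_x$ to $N$,
$$
\mathbb E[\xi(Z)H_x]+O(s^2)=\mathbb E[\xi(Z)(e^{H_x}-1)]=\mathbb E\xi(Z+se_1)-\mathbb E\xi(Z)\sim s\,\mathbb E\,\partial_1\xi(Z).
$$
As $\xi$ is bounded and $\partial_1\xi>0$, we get $\liminf_{s\to0}s^{-2}\mathbb EH_x^2>0$. Therefore $g''=g'$ on $[a_1,\infty)$. Letting $\zeta$ concentrate at $0$ shows that $\psi(a)=Ae^a+B$ on $[a_1,\infty)$, with $A>0$.

It remains to extend this formula to all $a$. The function $u(a)=\psi(a)-Ae^a-B$ is bounded and continuous, and it vanishes on $[a_1,\infty)$. By (6), $\mathbb E\psi(H_x)\le A+B+\|u\|_\infty$ for every $x\in\mathbb R^d$. A second application of Lemma 3(iii) thus gives $a_2\ge a_1$ such that
$$\mathbb E\,u(a+H_x)=0\qquad\text{for all }a\ge a_2,\ x\in\mathbb R^d .$$
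Each $H_x$ has all exponential moments by (A3), and $H_x\to-\infty$ almost surely as $\|x\|\to\infty$. Lemma 5 gives $u\equiv0$. Taking conjugates, $\phi(r)$ is $r\log r$ plus an affine function. ∎

## 5. Extensions

### 5.1 General noise distribution

One might hope that other regularizers are matched to other noise laws. The proof above rules this out for the costs we consider.

**Theorem 2.** *Let $Z$ have any distribution on $\mathbb R^d$. Let $c$ be a cost satisfying (A1) and (A2), and let $\phi$ be a regularizer. Suppose that some transport loss for $(c,\phi)$ is not biased. Then:*

1. *$Z$ has a density proportional to $e^{-c/\varepsilon}$ for some $\varepsilon>0$.*
2. *$\phi(r)/(r\log r)$ stays between two positive constants as $r\to\infty$.*
3. *If (A3) also holds, then $\phi(r)=\varepsilon r\log r+\text{affine}$.*

*Proof.* Steps 1–3 give the first claim and Step 4 gives the third. The second follows from Step 1 and Lemmas 1, 2 and 3(i). ∎

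By the second claim, quadratic, power, Hellinger and total variation regularization are biased for every cost and noise law satisfying (A1) and (A2). So is unregularized transport. In these cases $P^*$ needs at most three atoms: Lemmas 2 and 3(i) use (4) only for $P$ with at most two atoms, and Lemma 1 adds one.

Condition (A3) holds for Lipschitz costs. It also holds when $c/\varepsilon$ is, up to a constant, the negative log-density of the noise and this density is proportional to $\exp(-\|z\|_p^p)$ with $p\ge1$. For these laws, and for Student noise, the pair in Proposition 2 of [RW18] is therefore the only one in our family that is not biased, up to scaling and the normalizations of Section 2.

### 5.2 The size of the bias

For power regularizers, the error cannot be bounded in terms of the noise level and the regularization parameter.

**Proposition 1.** *Let $Z\sim\mathcal N(0,\sigma^2I_d)$, $c(z)=\|z\|^2/2$ and $\phi(r)=\varepsilon r^\beta$, with $\varepsilon>0$ and $\beta>1$. Let $T$ be a transport loss for $(c,\phi)$. For every $L>0$, there are finite sets $S,S'$ at distance $L$ from each other, and $P^*$ with support $S$, such that almost surely for all large $n$,*
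$$\inf_{P\in\mathcal P(S')}T(P,U_n)<\inf_{P\in\mathcal P(S)}T(P,U_n).$$
*Hence any projection onto $\mathcal P(S)\cup\mathcal P(S')$ eventually puts all its mass at distance at least $L$ from the support of $P^*$.*

*Proof.* Let $P_0=\frac12(\delta_{-Le_1}+\delta_{Le_1})$ and $\nu_0=\nu_{P_0}$. Since $\phi_M=M^{\beta-1}\phi$ and $\phi$ is strictly convex, the optimal assignment in (1) for $\phi_M$ tends to $(\frac12,\frac12)$ as $M\to\infty$. By monotone convergence,
$$W^{\rm rel}_{\phi_M}(P_0,\nu_0)-W_{\phi_M}(\delta_0,\nu_0)\to L^2/2 .$$
Fix an integer $M$ for which $A:=W^{\rm rel}_{\phi_M}(P_0,\nu_0)$ exceeds $A':=W_{\phi_M}(\delta_0,\nu_0)$. Apply Lemma 1 with $M$ equal weights, $P_i=P_0$ and $Q_i=\delta_0$. Let $S_t,S_t'$ be the supports of $P^t,Q^t$, and let $\nu^t=\nu_{P^t}$. Then $W_\phi(Q^t,\nu^t)\le A'$ for large $t$.

We claim that
$$
\liminf_{t\to\infty}\ \inf_{P\in\mathcal P(S_t)}W_\phi^{\rm rel}(P,\nu^t)\ge A.\tag{7}
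$$
Extend the penalty $\varepsilon\omega^\beta p^{1-\beta}$ by $0$ when $\omega=p=0$ and by $\infty$ when $\omega>p=0$. It is then jointly convex and lower semicontinuous, and (1) holds for all weight vectors $p$ in the closed simplex.

Take near-minimizing weights along a sequence that realizes the lower limit, and pass to a subsequence on which they converge to some $p$. The Fatou argument of Lemma 1 bounds the lower limit from below by
$$G(p)=\frac1M\sum_{i=1}^M\int\ell_{p^i}\,d\nu_0 .$$
Here $\ell_{p^i}$ is given by (1) with atoms $\pm Le_1$ and the two unnormalized weights $p^i$ of cluster $i$. The function $G$ is convex. It is invariant under permuting clusters and under exchanging the two weights of a cluster. It is therefore minimized at the uniform weights, where it equals $A$. This proves (7).

Fix a large $t>2L$ for which the infimum in (7) exceeds $A'$, and take $P^*=P^t$, $S=S_t$ and $S'=S'_t$. The map $p\mapsto\ell_p(y)$ is nonnegative and lower semicontinuous on a compact set. Wald's covering argument [Wal49] thus gives, almost surely,
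$$\liminf_n\inf_p\int\ell_p\,dU_n\ge\inf_p\int\ell_p\,d\nu^t>A'.$$
The construction of $Q_n$ in Step 1 gives $\limsup_n\inf_{\mathcal P(S')}T(\cdot,U_n)\le A'$. ∎

### 5.3 Relaxing both marginals

The Wasserstein–Fisher–Rao, or Hellinger–Kantorovich, distance [CPSV18, LMS18] uses $c(z)=-\log\cos^2(\|z\|\wedge\frac\pi2)$ and relaxes both marginals. Rigollet and Weed suggested that it may be robust to noise with density proportional to $\cos^2\|z\|$ on the ball of radius $\pi/2$. Such robustness does not amount to consistency, with or without an entropic term.

For $\varepsilon\ge0$, define
$$
V_\varepsilon(P,\nu)=\inf_{\gamma\ge0}\Big\{\int c(y-x)\,d\gamma+D(\pi_X\gamma\|P)+D(\pi_Y\gamma\|\nu)+\varepsilon D(\gamma\|P\otimes\nu)\Big\}.
$$
Here $\pi_X\gamma$ and $\pi_Y\gamma$ are the marginals of $\gamma$, and $D(\mu\|\mu')=\int\log\frac{d\mu}{d\mu'}\,d\mu-|\mu|+|\mu'|$ for finite measures. The last term is omitted when $\varepsilon=0$, and $V_0$ is the squared Wasserstein–Fisher–Rao distance.

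**Proposition 2.** *Let $N$ be the noise law above. Then $P^*=\delta_0$ does not minimize $V_0(\cdot,\nu_{P^*})$ over $\mathcal F$. If $\varepsilon>0$ and $P^*=\sum_jw_j\delta_{x_j}\in\mathcal F$ has atoms more than $\pi$ apart, then the unique minimizer of $V_\varepsilon(\cdot,\nu_{P^*})$ among probability measures on these atoms has weights proportional to $w_j^{1+\varepsilon}$.*

*Proof.* Let $\varepsilon\ge0$, let $P^*$ be as in the second claim, and let $P=\sum_jp_j\delta_{x_j}$. A measure with finite objective has the form $\gamma=\sum_jm_j\,\delta_{x_j}\otimes\mu_j(\cdot-x_j)$, with probability measures $\mu_j\ll N$. Its objective is
$$
2+\varepsilon+\sum_jm_j\Big[\int c\,d\mu_j+(1+\varepsilon)D(\mu_j\|N)+(2+\varepsilon)(\log m_j-1)-(1+\varepsilon)\log(p_jw_j)\Big].
$$
Minimize over $\mu_j$ by the Gibbs principle, and then over $m_j$. With $\kappa=\mathbb Ee^{-c(Z)/(1+\varepsilon)}\in(0,1)$, we obtain
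$$
V_\varepsilon(P,\nu_{P^*})=(2+\varepsilon)\Big(1-\sum_j(\kappa p_jw_j)^{\frac{1+\varepsilon}{2+\varepsilon}}\Big).
$$
The second claim follows from the equality case of Hölder's inequality. The formula also gives $V_0(\delta_0,N)>0$. On the other hand, rounding $Z$ to a fine grid gives $Q\in\mathcal F$ with $V_0(Q,N)$ arbitrarily small. ∎

### 5.4 Other costs

Steps 2–4 determine $(c,\phi)$ from inequality (4). Two examples show that this is no longer possible if the cost may be bounded or infinite.

First, let $f$ be a Gaussian density, and let $c(z)=-\log\sum_{k\in\mathbb Z^d}f(z+k)$ up to a constant. For $\phi(r)=r\log r$, the relaxed loss is the negative log-likelihood of the data reduced modulo $\mathbb Z^d$. So (4) holds, although $c$ is not quadratic.

Second, let $f$ vanish outside a ball and satisfy $\sup f\le2\inf f$ on it, and let $c=-\log f$ up to a constant. Let $\phi$ be $r\log r$ with its graph over $[0,\frac12]$ replaced by the chord. The true joint law of $(X,Y)$ has a density with respect to $P\otimes\nu_P$ that takes values in $\{0\}\cup[\frac12,\infty)$. Passing from $r\log r$ to $\phi$ thus leaves the loss at the truth unchanged and can only increase it elsewhere. So (4) holds, although $\phi$ is not entropic.

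## 6. Additional lemmas

In Lemmas 1–4, $c$ is a cost satisfying (A1) and (A2), and $\phi$ is a regularizer with $\phi(0)=0$. We write $h_x(y)=c(y)-c(y-x)$, so that $H_x=h_x(Z)$.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_M>0$ sum to one, and let $P_i,Q_i\in\mathcal F$. Put $P^t=\sum_i\lambda_iP_i(\cdot-ite_1)$, and define $Q^t$ likewise. Then*
$$
W_\phi(Q^t,\nu_{P^t})\le\sum_i\lambda_iW_{\phi_{1/\lambda_i}}(Q_i,\nu_{P_i})\quad\text{for large }t,
$$
$$
\liminf_{t\to\infty}W^{\rm rel}_\phi(P^t,\nu_{P^t})\ge\sum_i\lambda_iW^{\rm rel}_{\phi_{1/\lambda_i}}(P_i,\nu_{P_i}).
$$
*In particular, if $\phi$ is faithful, then so is $\phi_m$ for every $m\ge1$.*

*Proof.* Take $t$ so large that the clusters of atoms are disjoint. Let $\nu_i$ be the translate of $\nu_{P_i}$ by $ite_1$, and let $\theta_i=\lambda_i\,d\nu_i/d\nu_{P^t}\in[0,1]$. If $\omega^i$ is balanced for the translate of $(Q_i,\nu_{P_i})$, then $(\theta_i\omega^i_j)_{i,j}$ is balanced for $(Q^t,\nu_{P^t})$. For an atom of $Q_i$ with weight $q$, convexity and $\phi(0)=0$ give
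$$\lambda_iq\,\phi\Big(\frac{\theta_i\omega^i_j}{\lambda_iq}\Big)\le\theta_i\,q\,\phi_{1/\lambda_i}\Big(\frac{\omega^i_j}q\Big).$$
Integrating against $\nu_{P^t}$ proves the first inequality.

By (1),
$$W_\phi^{\rm rel}(P^t,\nu_{P^t})=\sum_i\lambda_i\int\ell_{P^t}(y+ite_1)\,d\nu_{P_i}(y).$$
Fix $i$ and $y$. The cost of every atom outside cluster $i$ tends to infinity, so the optimal assignment gives these atoms vanishing weight. The lower limit of $\ell_{P^t}(y+ite_1)$ is therefore at least $\ell_{P_i}(y)$, computed with $\phi_{1/\lambda_i}$. Fatou's lemma gives the second inequality.

For the last claim, let $m>1$ and take $M=2$, $\lambda_1=1/m$ and $P_2=Q_2=\delta_0$. The terms with $i=2$ in the two sums are equal, and they cancel. ∎

**Lemma 2.** *If $\phi_m$ is faithful for all $m\ge1$, then there is $K$ such that*
$$0\le\phi'(m')-\phi'(m)\le K\big(1+\log(m'/m)\big)\qquad\text{for } 1\le m\le m'.$$

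*Proof.* By Fatou's lemma, $\mathbb Ec(Z-x)\to\infty$ as $\|x\|\to\infty$. Fix $x$ with $\mathbb EH_x<0$, and write $h=h_x$. Fix $w>0$ so small that $P=(1-w)\delta_0+w\delta_x$ satisfies $\int h\,d\nu_P<0$. Then choose $\eta>0$ small and $K_0$ large enough that
$$
\int\big[-wh-\eta|h|-(|h|-K_0)_+\big]d\nu_P>0.\tag{8}
$$

Suppose that $\phi'((1+\eta)m)-\phi'(m)\ge K_0$ for some $m\ge1$. By convexity,
$$\phi_m(r)\ge\phi_m(1)+\phi'(m)(r-1)+K_0(r-1-\eta)_+ .$$
An assignment that gives weight $\omega$ to $x$ therefore pays a penalty of at least $\phi_m(1)+K_0(|\omega-w|-\eta)_+$. Its transport cost is $c-\omega h$. Since $|\omega-w|\le1$, the function $\ell_P$ computed with $\phi_m$ satisfies
$$\ell_P\ge c+\phi_m(1)-wh-\eta|h|-(|h|-K_0)_+ .$$
By (8),
$$W^{\rm rel}_{\phi_m}(P,\nu_P)>\int c\,d\nu_P+\phi_m(1)=W_{\phi_m}(\delta_0,\nu_P),$$
which contradicts faithfulness. Thus $\phi'((1+\eta)m)-\phi'(m)<K_0$ for all $m\ge1$, and the claim follows by iteration. ∎

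**Lemma 3.** *Let $m_0\in\{0,1\}$, and suppose that $\phi_m$ is faithful for all $m>m_0$. Put $\Psi_x(a)=\mathbb E\,\psi(a+H_x)$.*

*(i) We have $\liminf_{r\to\infty}\phi(r)/(r\log r)>0$. Consequently $0\le\psi(a)\le Ce^{C|a|}$ for some $C$.*

*(ii) If $m_0=0$, then $\Psi_x=\psi$ for every $x$.*

*(iii) If $m_0=1$, then $\sup_{\|x\|\le1}\Psi_x(0)<\infty$. Moreover, for every $b$ there is $a_b$ such that $\Psi_x=\psi$ on $[a_b,\infty)$ for all $x$ with $\Psi_x(0)\le b$.*

*Proof.* We may assume $x\ne0$.

*An upper bound.* We first show that every bounded function $R\ge0$ of $Z$ with $m=\mathbb ER>m_0$ satisfies
$$
\mathbb E[RH_x-\phi(R)]\le-\phi(m).\tag{9}
$$
Apply (4) for $\phi_m$ with $P=\delta_0$ and $Q=(1-q)\delta_0+q\delta_x$. For small $q$, giving weight $qR/m$ to $x$ is a balanced assignment. After multiplying by $m$, we obtain
$$
\phi(m)\le-q\,\mathbb E[RH_x-\phi(R)]+(1-q)\,\mathbb E\,\phi\Big(m+\frac{q(m-R)}{1-q}\Big).
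$$
If $\phi$ is differentiable at $m$, the last expectation is $\phi(m)+o(q)$, and (9) follows as $q\to0$. In general, apply this case to $sR$ and let $s\downarrow1$, avoiding a countable set.

*Proof of (i).* By (A2), the support of $N$ contains a point $z$ with $c(z)>\min c$. Choose $x$ with $c(z-x)=\min c$. For some $\eta>0$, the event $\{H_x\ge\eta\}$ has probability $\alpha>0$. Taking $R$ to be $m/\alpha$ times its indicator in (9) gives
$$\frac{\phi(m/\alpha)}{m/\alpha}\ge\frac{\phi(m)}m+\eta\qquad\text{for } m>1.$$
In particular $\alpha<1$. Since $\phi(r)/r$ is nondecreasing, iteration proves (i). It follows also that $\phi$ is bounded below and that the supremum defining $\psi$ is attained.

*A lower bound.* Next we show that
$$
\Psi_x(a)\ge\psi(a)\quad\text{whenever the supremum defining $\psi(a)$ is attained at some }m>m_0.\tag{10}
$$
In this case $a$ is a subgradient of $\phi$ at $m$. Apply (4) for $\phi_m$ with $P=(1-w)\delta_0+w\delta_x$ and $Q=\delta_0$. Write the weight assigned to $x$ as $wr/m$, with $0\le r\le m/w$. Then
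$$
\begin{aligned}
m(\ell_P-c)&=\min_r\Big\{-wrh_x+w\phi(r)+(1-w)\phi\Big(\frac{m-wr}{1-w}\Big)\Big\}\\
&\ge\phi(m)+w\psi(a)-w\,\psi^{m/w}(a+h_x),
\end{aligned}
$$
where $\psi^K(s)=\max_{0\le r\le K}\{rs-\phi(r)\}\in[0,\psi(s)]$. By (4), the $\nu_P$-integral of the left side is at most $\phi(m)$. Hence
$$\psi(a)\le\Psi_x(a)+\int w\,\psi^{m/w}(a+h_x)\,dN_x .$$
The last integrand tends to $0$ as $w\to0$, because $\psi$ is finite. It is dominated by $m|a+h_x|-\min\phi$, which is integrable by (A1). This proves (10).

*Proof of (ii) and (iii).* Monotone convergence applied to $\psi^K\uparrow\psi$ gives
$$
\Psi_x(a)=\sup_R\,\mathbb E[R(a+H_x)-\phi(R)],\tag{11}
$$
where the supremum is over bounded $R\ge0$. By (9), any $R$ with $\mathbb ER>m_0$ contributes at most $\psi(a)$.

If $m_0=0$, this shows that $\Psi_x\le\psi$. The reverse inequality is (10) when $\psi(a)>0$, and is trivial when $\psi(a)=0$. This proves (ii).

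Let $m_0=1$. For any bounded $R\ge0$, apply (9) to $(R+3)/2$. By convexity of $\phi$ and (11),
$$\Psi_x(0)\le\phi(3)-2\min\phi-3\,\mathbb EH_x,$$
which is bounded on $\|x\|\le1$ by (A1). For $a\ge0$, any $R$ with $\mathbb ER\le1$ contributes at most $a+\Psi_x(0)$ to (11). Since $\psi(a)\ge2a-\phi(2)$, we get $\Psi_x(a)\le\psi(a)$ whenever $\Psi_x(0)\le b$ and $a\ge\max\{0,b+\phi(2)\}$. Inequality (10) applies for all $a>\phi'(1)$. This proves (iii). ∎

**Lemma 4.** *If $r\log r$ is faithful and $\mathbb Ee^{H_x}=1$ for all $x$, then $N$ has a density proportional to $e^{-c}$.*

*Proof.* Let $k=e^{-c}$. By (2) and (4), each $P\in\mathcal F$ maximizes $Q\mapsto\int\log(k\star Q)\,d\nu_P$ over $\mathcal F$. Differentiating in the weights gives, for every atom $x_i$ of $P$,
$$
\int\frac{k(y-x_i)}{k\star P(y)}\,d\nu_P(y)=1.\tag{12}
$$

Fix $x\neq0$, and let $x_0=0,\ x_1=x,\ x_2,\dots$ be a dense sequence of distinct points. Put $g_j=e^{h_{x_j}}$, so that $g_0=1$ and $\int g_j\,dN=1$. Define the finite signed measures $\Delta_j=N_{x_j}-g_jN$.

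Fix $l\ge1$, $s>0$ and $w\in(0,\infty)^l$, and write $w\cdot g=\sum_{j=1}^lw_jg_j$ and $w\cdot\Delta=\sum_{j=1}^lw_j\Delta_j$. Apply (12) to the measure $P$ proportional to $s\delta_0+\sum_jw_j\delta_{x_j}$. Since $sN+\sum_jw_jN_{x_j}=(s+w\cdot g)N+w\cdot\Delta$, we obtain
$$
\int\frac{g_i}{s+w\cdot g}\,d(w\cdot\Delta)=0,\qquad i=0,\dots,l.
$$
Differentiate the equation for $i=0$ in $w_1$, and the equation for $i=1$ in $s$. This is legitimate because the integrands and their derivatives are bounded, locally uniformly in $(s,w)$. The two results give
$$
\int\frac{d\Delta_1}{s+w\cdot g}=\int\frac{g_1}{(s+w\cdot g)^2}\,d(w\cdot\Delta)=0 .
$$

The left side equals $\int_0^\infty e^{-s\tau}\int e^{-\tau w\cdot g}\,d\Delta_1\,d\tau$. By uniqueness of Laplace transforms, $\int e^{-w\cdot g}d\Delta_1=0$ for all $w\in(0,\infty)^l$. By uniqueness again, $\Delta_1$ vanishes on $\sigma(g_1,\dots,g_l)$. As $l$ is arbitrary, it vanishes on $\sigma(g_1,g_2,\dots)$.

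The functions $g_j$ separate points. Indeed, if they all agree at $y$ and $y+v$, then $c(\cdot+v)-c$ is constant by density and continuity. Then $c$ is affine along $\mathbb Zv$, which contradicts coercivity unless $v=0$. Countably many continuous functions that separate points generate the Borel sets of $\mathbb R^d$. Hence $\Delta_1=0$.

We have shown that $N_x/k(\cdot-x)=N/k$ for every $x$. The locally finite measure $N/k$ is therefore translation invariant, and so it is a multiple of Lebesgue measure. ∎

**Lemma 5.** *Let $u:\mathbb R\to\mathbb R$ be bounded and continuous, and vanish on $[a_2,\infty)$. Suppose that for every $\tau>0$ there is a real random variable $H$ such that $\mathbb P(H\le-\tau)>0$, $\mathbb Ee^{-sH}<\infty$ for all $s>0$, and $\mathbb Eu(a+H)=0$ for all $a\ge a_2$. Then $u\equiv0$.*

*Proof.* Translate so that $a_2=0$. The function $F(z)=\int_{-\infty}^0e^{za}u(a)\,da$ is analytic on $\operatorname{Re}z>0$ and bounded by $\|u\|_\infty$ on $\operatorname{Re}z\ge1$. For real $s\ge1$, Fubini's theorem gives
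$$|F(s)|\;\mathbb Ee^{-sH}=\Big|\int_{-\infty}^0e^{sa}\,\mathbb Eu(a+H)\,da\Big|\le\|u\|_\infty .$$
Since $\mathbb Ee^{-sH}\ge e^{\tau s}\,\mathbb P(H\le-\tau)$, the function $e^{\tau(z-1)}F(z)$ is bounded on $[1,\infty)$. It is also bounded on the line $\operatorname{Re}z=1$, and it has exponential type.

By the Phragmén–Lindelöf principle, this function is bounded on each of the two quadrants that make up $\{\operatorname{Re}z\ge1\}$. It is then bounded on this half-plane by its supremum on the boundary line, which is at most $\|u\|_\infty$. Letting $\tau\to\infty$ gives $F=0$ on $\operatorname{Re}z>1$, and hence $u\equiv0$. ∎
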